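\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{definition}
\newtheorem{asm}[lem]{Assumption}
\newtheorem{rem}[lem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\allowdisplaybreaks

\title{An exponential query lower bound for separable nonconvex monotone equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent inertial proximal methods for equilibrium problems on affine spaces assume that $f(x,\cdot)$ is strongly quasiconvex. For a continuous separable bifunction on $\R^n$, $n\ge2$, this forces strong convexity. We determine the cost of assuming only that each of the $n$ scalar summands is strongly quasiconvex. Let $f$ be continuous, monotone and of Lipschitz type, with condition number $\kappa$ and a solution in $[-1,1]^n$, and let a query at $x$ return the whole function $f(x,\cdot)$. For fixed $n$, large $\kappa$ and $1/\kappa\le\varepsilon\le10^{-3}$, locating the solution within $\varepsilon$ takes $\Theta((\log\kappa)^{n-1}\log(1/\varepsilon))$ queries, with or without randomization. Accuracy $10^{-3}$ requires $n^{n-1}$ queries already for some $\kappa$ with $\log\kappa=O(n^3\log n)$. If the sum itself is strongly quasiconvex, $O(n\log(n\kappa/\varepsilon))$ queries suffice.

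\noindent{\bf Keywords: Equilibrium problem, Strong quasiconvexity, Proximal point algorithms, Oracle complexity, P-functions}

\noindent{\bf 2020 MSC classification: 90C26, 90C33, 90C60, 65K15}
\end{abstract}

\section{Introduction}
\noindent Let $f:\R^n\times\R^n\to\R$ vanish on the diagonal. The associated equilibrium problem reads
\begin{equation}
\mbox{find } \hat x\in\R^n \mbox{ such that } f(\hat x,y)\ge0 \quad \forall y\in\R^n. \tag{EP}
\end{equation}
It goes back to Fan \cite{FAN}, and it contains variational inequalities, saddle point problems and Nash games \cite{BLU}.

Iusem and Lara \cite{IL} showed that a proximal point method can solve (EP) when $f(x,\cdot)$ is only strongly quasiconvex in the sense of Polyak \cite{POL}. Grad, Lara and Marcavillaca \cite{GLM} added relaxation and inertia, and Despr\'es and Pischke \cite{DP} obtained rates for that method on Hadamard manifolds. Tran \cite{TRAN} added a second inertial term:
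\begin{equation}\label{tran}
\begin{aligned}
y_k&=x_k+\theta(x_k-x_{k-1})+\beta(x_{k-1}-x_{k-2}),\\
z_k&\in\operatorname*{argmin}_x\Big\{f(y_k,x)+\frac1{2\lambda_k}\|x-y_k\|^2\Big\},\\
x_{k+1}&=(1-\rho_k)y_k+\rho_kz_k .
\end{aligned}
\end{equation}
The feasible set in \cite{GLM,TRAN} is an affine subspace, so that extrapolated points remain feasible.

This choice has a side effect. In the applications named above, $f(x,\cdot)$ is a sum of functions of disjoint blocks of variables. On the whole space, a continuous strongly quasiconvex sum of this kind is strongly convex (Lemma \ref{rigid}, in the line of Debreu and Koopmans \cite{DK}). So the convergence theorem of \cite{TRAN} covers no continuous separable problem on $\R^n$, $n\ge2$, that is actually nonconvex. The natural repair is to require strong quasiconvexity of each summand only. The subproblem in \eqref{tran} then still splits, and for monotone $f$ the solution is still unique. We show that the repair nevertheless makes the problem exponentially harder for every method built on such subproblems.

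Exponential query bounds are known for Brouwer fixed points \cite{HPV} and for nonconvex-nonconcave min-max problems \cite{BCCH}, where no monotonicity is assumed. Our problems are much more rigid, since their restriction to every box has exactly one solution. The closest lower bounds we know are the almost quadratic one for unique sink orientations \cite{SS} and the $\log^2$ bound for planar Tarski fixed points \cite{EPRY}. From \cite{EPRY} we take the idea that each step of an outer binary search should force a new inner one. Our use of graded weights to control minors is reminiscent of \cite{FF}. The new point is to nest $n$ searches inside one monotone bifunction. The algorithms used for comparison follow known patterns, namely nested bisection \cite{ShS,FGMS} and cutting planes \cite{HKS}.

\medskip\noindent\textbf{Contributions.} We consider continuous monotone bifunctions of Lipschitz type in dimension $n\ge2$ that are sums of scalar strongly quasiconvex terms and have a solution in $[-1,1]^n$. Let $\kappa=\eta/\gamma\ge1$ be the ratio of the Lipschitz-type constant to the modulus. The constants $c_0,c_1,c_2$ are absolute.
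\begin{itemize}
\item If $\log\kappa\ge c_0n^3\log n$ and $1/\kappa\le\varepsilon\le10^{-3}$, every randomized algorithm needs $(c_1/n^2)^n(\log\kappa)^{n-1}\log(1/\varepsilon)$ queries, and at least $n^{n-1}$ (Theorem \ref{main}). The hard bifunctions are even strongly monotone.
\item In the same range, $(c_2n)^n(\log\kappa)^{n-1}\log(1/\varepsilon)$ queries suffice (Theorem \ref{upper}). Thus the order is exact in each fixed dimension.
\item If the whole sum is strongly quasiconvex, as in \cite{TRAN}, then $O(n\log(n\kappa/\varepsilon))$ queries suffice (Proposition \ref{convex}).
\end{itemize}
The hard problems are ill conditioned. They lie outside the range $\gamma>12\eta$ required by the step sizes in \cite{GLM,TRAN}, and we compare the two convexity assumptions at the same $\kappa$. The lower bound excludes a complexity polynomial in $n$ and $\log\kappa$, but not one polynomial in $\kappa$.

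\medskip\noindent\textbf{Organization.} Section \ref{sec2} collects definitions and three lemmas. Section \ref{sec3} gives the example and the lower bound. Section \ref{sec4} gives the two upper bounds, and Section \ref{sec5} concludes.

\section{Preliminaries}\label{sec2}
\noindent We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_\infty$ for the maximum norm. A function $g$ is \emph{strongly quasiconvex} with modulus $\gamma>0$ if
\[
g((1-t)a+tb)\le\max\{g(a),g(b)\}-t(1-t)\frac\gamma2\|a-b\|^2\qquad\forall a,b,\ \forall t\in[0,1].
\]
It is \emph{strongly convex} with modulus $\gamma$ if the maximum can be replaced by $(1-t)g(a)+tg(b)$. If $p$ minimizes a strongly quasiconvex $g$ over a convex set, then $t=1/2$ gives, for all $w$ in that set,
\begin{equation}\label{growth}
g(w)\ge g(p)+\frac\gamma8\|w-p\|^2 .
\end{equation}
A bifunction is \emph{monotone} if $f(x,y)+f(y,x)\le0$ for all $x,y$. A map $\Phi:\R^n\to\R^n$ is a \emph{$P_0$-function} if for all $x\ne y$ there is an index $i$ with $x_i\ne y_i$ and $(y_i-x_i)(\Phi_i(y)-\Phi_i(x))\ge0$.

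The first lemma is a standard consequence of the Gale--Nikaido theorem.

\begin{lem}[\cite{MR}; see also {\cite[Section 3.5]{FP}}]\label{GN}
If $\Phi:\R^n\to\R^n$ is continuously differentiable and all principal minors of its Jacobian are nonnegative everywhere, then $\Phi$ is a $P_0$-function.
\end{lem}

The second lemma supplies such Jacobians.

\begin{lem}\label{matrix}
Let $\alpha=(4n^2)^n$. There is an invertible $n\times n$ matrix $A$ such that $\|A\|$, $\|A^{-1}\|$ and $\|A\|\|A^{-1}\|$ are at most $\alpha$, with the following property. If $\|L-I\|<1/\alpha$, $\|U-I\|<1/\alpha$ and $D$ is diagonal and nonnegative, then all principal minors of $A^\top LDUA$ are nonnegative.
\end{lem}

\begin{proof}
Take a prime $p\in(2n,4n]$ and let $A_{ij}\in\{1,\dots,p-1\}$ be the inverse of $i+j$ modulo $p$. Then $\|A\|\le4n^2$. By Cauchy's determinant formula, every square submatrix $A'$ is nonsingular modulo $p$. Hence $|\det A'|\ge1$ and $\|A'^{-1}\|\le(4n^2)^{n-1}$, which gives the norm bounds.

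Let $R,S$ be index sets of equal size. The matrices $(UA)_{R,S}$ and $(L^\top A)_{R,S}$ differ from $A_{R,S}$ by less than $\|A\|/\alpha\le1/\|A_{R,S}^{-1}\|$ in norm. Both determinants therefore have the sign of $\det A_{R,S}$. By the Cauchy--Binet formula,
\[
\det(A^\top LDUA)_{S,S}=\sum_{|R|=|S|}\det(L^\top A)_{R,S}\,\det(UA)_{R,S}\prod_{k\in R}D_{kk}\ge0. \qedhere
\]
\end{proof}

The last lemma explains why the usual assumption has to be weakened. A quasiconvex separable sum with nonconstant terms has at most one nonconvex term \cite{DK,CL}. We give a direct proof of the whole-space version that keeps track of the modulus.

\begin{lem}\label{rigid}
Let $g:\R^{n_1}\to\R$ and $h:\R^{n_2}\to\R$ be continuous, with $n_1,n_2\ge1$. If $(a,s)\mapsto g(a)+h(s)$ is strongly quasiconvex with modulus $\gamma$, then $g$ and $h$ are strongly convex with modulus $\gamma$.
\end{lem}

\begin{proof}
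By symmetry we treat $g$, and we may restrict $h$ to a line. This restriction is strongly quasiconvex, hence nonconstant. After a reflection, $h(s_0)<h(s_1)$ for some $s_0<s_1$. For $s>s_1$, strong quasiconvexity on $[s_0,s]$ gives $h(s)\ge h(s_1)+\frac\gamma2(s_1-s_0)(s-s_1)$. The same argument applies with any larger $s_1$. So $h$ increases strictly to $+\infty$ on $[s_1,\infty)$. Let $\tau:[y_0,\infty)\to[s_1,\infty)$ be its inverse.

Suppose that for some $t\in(0,1)$ and $e>0$,
\[
g((1-t)a+tb)=(1-t)g(a)+tg(b)-t(1-t)\frac\gamma2\|a-b\|^2+e .
\]
We may assume $d:=g(a)-g(b)\ge0$. Put $r=td-e$. For $y\ge y_0$, the sum has the value $g(a)+y$ at both $(a,\tau(y))$ and $(b,\tau(y+d))$. Its strong quasiconvexity yields
\[
h\big((1-t)\tau(y)+t\tau(y+d)\big)\le y+r .
\]
The left side is at least $y$, so $0\le r<d$. Applying $\tau$ and rearranging gives
\[
t\,[\tau(y+d)-\tau(y+r)]\le(1-t)\,[\tau(y+r)-\tau(y)] .
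\]
Integrating over $[y_0,Y]$, we get $t\int_{Y+r}^{Y+d}\tau\le(1-t)\int_Y^{Y+r}\tau+\mathrm{const}$. Since $\tau$ increases and $t(d-r)-(1-t)r=e$, this implies $e\,\tau(Y+r)\le\mathrm{const}$ for all $Y$. But $\tau$ tends to infinity, a contradiction.
\end{proof}

\section{The Example and Complexity Analysis}\label{sec3}
\noindent We use the following assumptions, keeping the labels (A4) and (A5) from \cite{TRAN}.
\begin{itemize}
\item[(M)] $f$ is continuous and monotone, and $f(x,x)=0$ for all $x$;
\item[(A4)] $f(x,\cdot)$ is strongly quasiconvex with modulus $\gamma$ for all $x$;
\item[(A4$'$)] $f(x,y)=\sum_{i=1}^ng_i(x,y_i)$, where each $g_i(x,\cdot)$ is strongly quasiconvex on $\R$ with modulus $\gamma$;
\item[(A5)] $f(x,z)-f(x,y)-f(y,z)\le\eta(\|x-y\|^2+\|y-z\|^2)$ for all $x,y,z$.
\end{itemize}
Assumption (M) implies the semicontinuity and pseudomonotonicity assumptions (A1)--(A3) of \cite{TRAN}. After dividing $f$ by $\gamma$, we have $\gamma=1$ and $\eta=\kappa$. For $n\ge2$ and $\kappa\ge1$, let $\F(n,\kappa)$ be the class of bifunctions that satisfy (M), (A4$'$) and (A5) with these constants and have a solution $\hat x\in[-1,1]^n$. The solution is unique, because \eqref{growth}, applied to each coordinate, gives $f(y,\hat x)\le-f(\hat x,y)\le-\|y-\hat x\|^2/8$.

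A \emph{query} at $x\in\R^n$ returns the function $f(x,\cdot)$, and all other computation is free. One iteration of \eqref{tran} costs one query, whatever the step size, the relaxation and the number of inertial terms. Let $N(n,\kappa,\varepsilon)$ be the least $T$ for which some randomized algorithm makes at most $T$ queries and, for every $f\in\F(n,\kappa)$, returns $\tilde x$ with $\|\tilde x-\hat x\|_\infty\le\varepsilon$ with probability at least $2/3$.

\subsection{Proposed Example}
\noindent Take $A$ and $\alpha$ from Lemma \ref{matrix}. The example has two parameters.

\begin{asm}\label{par}
The integers $B\ge B'\ge3$ are such that $H:=3^B$ satisfies $H\ge100n\alpha$ and $H\ge4B^n$.
\end{asm}

\noindent\emph{Scales.} Let $v$ be the last column of $A^{-1}$, and put
\[
M_k=H^2\ \ (k<n),\qquad M_n=13\cdot3^{B'},\qquad
\delta_n=\frac1{2M_n\|v\|_\infty},\qquad \delta_k=H^{-4(n-k)}\delta_n .
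\]

\noindent\emph{Labels.} For each level $k=1,\dots,n$ and each $a=(a_{k+1},\dots,a_n)\in\mathbb Z^{n-k}$, choose a label $s_k(a)\in\{1,\dots,M_k\}$. Level $n$ has a single label $s_n$. Let $\omega(t)=\cos^2(\pi t/2)$ for $|t|\le1$ and $\omega(t)=0$ otherwise. For $u\in\R^n$ define
\begin{equation}\label{psi}
\psi_k(u)=\frac{u_k}{\delta_k}-\sum_{a\in\mathbb Z^{n-k}}s_k(a)\prod_{j>k}\omega\Big(\frac{u_j}{H^3\delta_k}-a_j\Big).
\end{equation}
We call the products in \eqref{psi} \emph{weights}. They are nonnegative and sum to $1$, and at most $2^{n-k}$ of them are nonzero. The function $\psi_k$ depends only on $u_k,\dots,u_n$, and
\begin{equation}\label{slope}
\delta_k\,\partial_k\psi_k=1,\qquad |\delta_k\,\partial_j\psi_k|\le4/H\quad(j>k).
\end{equation}

\noindent\emph{Masking.} Fix continuously differentiable functions $\sigma$ and $\mu$ on $\R$ as follows. The function $\sigma$ is odd, $0\le\sigma'\le1$, $\sigma(t)=t$ on $[-1,1]$ and $\sigma(t)=3/2$ for $t\ge2$. The function $\mu$ takes values in $[0,1]$, equals $1$ on $[-1/2,1/2]$, vanishes outside $(-1,1)$ and has $|\mu'|\le4$. Define
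\begin{equation}\label{G}
G_k(u)=H^{n+1-k}\,\sigma(\psi_k(u))\prod_{j<k}\mu(\psi_j(u)),\qquad
\Phi(x)=A^\top G(Ax),\qquad F(x)=\Phi(x)+3x .
\end{equation}
Thus $G(u)$ carries no information about level $k$ unless $|\psi_j(u)|<1$ for all $j<k$.

\medskip\noindent\emph{The bifunction.} Put $\ell=H^{5n}$, $\nu=(n\ell)^{-n}$ and $K=4\ell/\nu^2$. For $p,d\in\R$ let
\[
q(p,d)=pd+\frac{d^2}2,\qquad
\zeta(p,d)=\frac{\min\{q(p,d),0\}^2}{p^2},\qquad g=q-K\zeta,
\]
where $\zeta(0,d)=0$. Our example is
\begin{equation}\label{f}
f(x,y)=\sum_{i=1}^ng\big(F_i(x),\,y_i-x_i\big).
\end{equation}
The function $f(x,\cdot)$ is determined by $x$ and $G(Ax)$.

\subsection{Complexity Analysis}
\noindent Assumption \ref{par} is in force up to Theorem \ref{main}. The first three propositions hold for every choice of labels.

\begin{prop}\label{P0}
The map $\Phi$ is an $\ell$-Lipschitz $P_0$-function.
\end{prop}

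\begin{proof}
Let $U$ be the Jacobian of $u\mapsto(\delta_k\psi_k(u))_k$. By \eqref{slope}, $\|U-I\|\le4n/H<1/\alpha$. By the chain rule, the Jacobian of $G$ is $JU$, where $J$ is lower triangular with
\[
J_{jj}=\frac{H^{n+1-j}}{\delta_j}\sigma'(\psi_j)\prod_{i<j}\mu(\psi_i),\qquad
J_{kj}=\frac{H^{n+1-k}}{\delta_j}\sigma(\psi_k)\mu'(\psi_j)\prod_{i<k,\ i\ne j}\mu(\psi_i)\quad(k>j).
\]
Since $\sigma'=1$ on the support of $\mu$, we have $|\mu'|\le4\sigma'$. Hence $|J_{kj}|\le(6/H)J_{jj}$. So $J=LD$, where $D\ge0$ is the diagonal of $J$ and $\|L-I\|\le6n/H<1/\alpha$. The Jacobian of $\Phi$ is $A^\top LDUA$, and Lemmas \ref{matrix} and \ref{GN} show that $\Phi$ is a $P_0$-function.

Finally, $1/\delta_1\le26\alpha H^{4n-3}$. The norm of the Jacobian is therefore at most $4\alpha^2H^n/\delta_1\le104\alpha^3H^{5n-3}\le\ell$.
\end{proof}

\begin{prop}\label{bif}
The bifunction \eqref{f} satisfies {\rm(M)}, {\rm(A4$'$)} with $\gamma=1$, and {\rm(A5)} with $\eta=H^{17n^2}$. Moreover, $f(x,y)+f(y,x)\le-2\|x-y\|^2$, and the solutions of {\rm(EP)} are the zeros of $F$.
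\end{prop}

\begin{proof}
\emph{Strong quasiconvexity.} For $p\ne0$ we have $g(p,\cdot)=\chi\circ q(p,\cdot)$ with $\chi(t)=t-K\min\{t,0\}^2/p^2$. For $p=0$ the same holds with $\chi(t)=t$. In both cases $\chi'\ge1$, and $q(p,\cdot)$ is strongly convex with modulus $1$. So $g(p,\cdot)$ is strongly quasiconvex with modulus $1$. Its minimizer is $-p$ and $g(p,0)=0$. Hence $x$ solves (EP) if and only if $F(x)=0$.

\emph{Monotonicity.} Let $d=y-x\ne0$. List the numbers $|d_i|$ in decreasing order, and cut the list just before the first entry that is less than $1/(n\ell)$ times its predecessor, if there is one. Let $S$ be the set of indices kept, and let $d_S$ agree with $d$ on $S$ and vanish elsewhere. For all $i\in S$,
\[
|d_i|\ge\nu\|d\|\qquad\mbox{and}\qquad \ell\,\|d-d_S\|\le|d_i| .
\]
By Proposition \ref{P0}, some $i\in S$ satisfies $d_i(\Phi_i(x+d_S)-\Phi_i(x))\ge0$. Also $|\Phi_i(y)-\Phi_i(x+d_S)|\le|d_i|$. Therefore
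\begin{equation}\label{uniformP}
d_i\,(F_i(y)-F_i(x))\ge2d_i^2\ge2\nu^2\|d\|^2 .
\end{equation}
So one of the pairs $(p,e)=(F_i(x),d_i)$ and $(p,e)=(F_i(y),-d_i)$ has $pe\le-e^2$. For this pair, $q(p,e)\le pe/2<0$, and so $\zeta(p,e)\ge d_i^2/4$. All other $\zeta$-terms are nonnegative. Hence
\begin{align*}
f(x,y)+f(y,x)&\le-\langle F(y)-F(x),d\rangle+\|d\|^2-\frac{K\nu^2}4\|d\|^2\\
&\le(\ell-3+1-\ell)\|d\|^2=-2\|d\|^2 .
\end{align*}

\emph{Continuity and {\rm(A5)}.} The function $\zeta$ vanishes outside the double cone where $r:=d/p\in(-2,0)$. On this cone,
\[
\zeta=d^2(1+r/2)^2,\quad \zeta_d=d(1+r)(2+r),\quad \zeta_{dd}=2+6r+3r^2,\quad \zeta_{dp}=-3r^2-2r^3 .
\]
The first two expressions tend to $0$ at the boundary of the cone, and the last two are at most $4$ in absolute value. So $g$ is continuous, and $|g_d(p,d)-g_d(p',d')|\le5K(|p-p'|+|d-d'|)$. Writing $\nabla_2$ for the gradient in the second argument, we get
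\[
\|\nabla_2f(x,w)-\nabla_2f(y,w)\|\le5K(\ell+4)\|x-y\|\le10K\ell\,\|x-y\| .
\]
Integration along the segment from $y$ to $z$ gives
\[
f(x,z)-f(x,y)-f(y,z)\le10K\ell\,\|x-y\|\,\|y-z\| .
\]
Thus (A5) holds with the constant $5K\ell=20\ell^2(n\ell)^{2n}\le H^{10n^2+12n+1}\le H^{17n^2}$.
\end{proof}

Next we show that the solution encodes the top label.

\begin{prop}\label{zero}
The map $F$ has a zero $\hat x\in[-1,1]^n$ with $\|\hat x-\delta_ns_nv\|_\infty\le1/(2M_n)$.
\end{prop}

\begin{proof}
Since $\psi=(\psi_k)_k$ is triangular, $x\mapsto\psi(Ax)$ is a homeomorphism of $\R^n$. Let $X$ be the preimage of $[-1/2,1/2]^n$. For $x\in X$ and $u=Ax$, we have $|u_n-\delta_ns_n|\le\delta_n/2$, and $|u_k|\le2H^2\delta_k\le2\delta_n/H^2$ for $k<n$. Also, $\|Av\|=1$ gives $\|A^{-1}\|\le\alpha/\|A\|\le\alpha\sqrt n\,\|v\|_\infty$. Hence
\[
\|x-\delta_ns_nv\|_\infty\le\delta_n\|v\|_\infty\Big(\frac12+\frac{2n\alpha}{H^2}\Big)\le\frac1{2M_n}.
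\]
As $\|\delta_ns_nv\|_\infty\le1/2$, it follows that $X\subset[-1,1]^n$.

On $X$ we have $G_k(Ax)=H^{n+1-k}\psi_k(Ax)$, so $F(x)=0$ is equivalent to
\[
\psi_k(Ax)=-3H^{-(n+1-k)}(A^{-\top}x)_k\qquad(k=1,\dots,n).
\]
The right side is at most $3\alpha\sqrt n/H\le1/2$ in absolute value. Brouwer's theorem, applied in the coordinates $\psi(Ax)$, gives a solution in $X$.
\end{proof}

The following lemma is the core of the lower bound.

\begin{lem}\label{search}
Let the labels be independent and uniformly distributed. Suppose that a deterministic algorithm makes at most $T\le H/4$ queries to \eqref{f} and returns $\tilde x$. Then
\[
\mathbb P\Big(\|\tilde x-\hat x\|_\infty\le\frac1{2M_n}\Big)\le\frac1{B'}\Big(\frac T{B^{n-1}}+1\Big).
\]
\end{lem}

\begin{proof}
Put $\Delta_k(u,u')=\max_{j\ge k}|u_j-u'_j|$. By \eqref{slope}, for every choice of labels,
\begin{equation}\label{near}
\Delta_k(u,u')\le\delta_k\quad\Longrightarrow\quad|\psi_k(u)-\psi_k(u')|\le2 .
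\end{equation}

\emph{Step 1: simulating the oracle.} To answer a query $x$, put $u=Ax$ and run the following for $k=1,2,\dots,n$, unless it stops earlier.
\begin{enumerate}
\item[(i)] Let $p$ be the first earlier \emph{probe} of level $k$ with $\Delta_k(u,p)\le\delta_k$. If there is none, declare $p=u$ a new probe of level $k$ and make a \emph{comparison}: learn whether $\psi_k(p)$ lies below, in, or above $[-4,4]$.
\item[(ii)] If $|\psi_k(p)|>4$, stop.
\item[(iii)] Otherwise call $u$ a \emph{hit} of level $k$ and make a \emph{disclosure}: learn all labels that have nonzero weight in $\psi_k(u)$. The \emph{main label} of the hit is the one of largest weight, with ties broken by a fixed rule. The hit is \emph{fresh} if its main label had not been disclosed before.
\end{enumerate}
After (iii), $\psi_k(u)$ is known exactly. After a stop in (ii), \eqref{near} shows that $|\psi_k(u)|>2$ and determines its sign. Then $\sigma(\psi_k(u))$ is known and $G_j(u)=0$ for $j>k$. So the simulation determines $G(u)$, and hence the answer to the query.

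When the algorithm returns $\tilde x$, we run (i)--(iii) once more, for level $n$ only. We use a point with $u_n=\tilde x_i/v_i$, where $i$ is a fixed index with $|v_i|=\|v\|_\infty$. Let $P_k$ and $W_k$ be the total numbers of probes and fresh hits of level $k$.

If $\|\tilde x-\hat x\|_\infty\le1/(2M_n)$, then $|\psi_n(u)|\le2$ at this last point, by Proposition \ref{zero}. By \eqref{near} it is a hit. The first hit of level $n$ is fresh, so
\begin{equation}\label{succ}
\mathbb P\big(\|\tilde x-\hat x\|_\infty\le1/(2M_n)\big)\le\E W_n .
\end{equation}

\emph{Step 2: a probe needs its own fresh hit one level lower.} Let $k<n$. If a hit $u$ of level $k$ is not fresh, its main label has nonzero weight at an earlier hit $u'$. Then $\Delta_{k+1}(u,u')<2H^3\delta_k$. There are at most $T$ hits of level $k$. So every such hit is within $\Delta_{k+1}$-distance $2TH^3\delta_k\le\delta_{k+1}/2$ of a fresh one.

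The probes of level $k+1$, except possibly the one created by $\tilde x$, are hits of level $k$. Their mutual $\Delta_{k+1}$-distances exceed $\delta_{k+1}$, so no two of them are close to the same fresh hit. Thus
\begin{equation}\label{count}
P_1\le T,\qquad P_{k+1}\le W_k\quad(k\le n-2),\qquad P_n\le W_{n-1}+1 .
\end{equation}

\emph{Step 3: a fresh hit needs many probes.} The simulation is a sequence of boundedly many comparisons and disclosures. Each is determined by the earlier outcomes, has finitely many outcomes, and involves the labels of one level only. So at any time the history is an event $\Omega_1\cap\dots\cap\Omega_n$, where $\Omega_k$ records the outcomes at level $k$. These $n$ events are independent. Let $R_k$ be the number of disclosed labels of level $k$, and put
\[
Z_k=-\log_3\mathbb P(\Omega_k)-R_k\log_3M_k .
\]
Initially $Z_k=0$. At all times $Z_k\ge0$, because $\Omega_k$ fixes $R_k$ labels.

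Consider an operation at level $k$ with at most $Y$ outcomes compatible with $\Omega_k$. Given the history, the expected increase of $-\log_3\mathbb P(\Omega_k)$ is the entropy of the outcome, which is at most $\log_3Y$. So a comparison increases $Z_k$ by at most $1$ in expectation. A disclosure of $r$ new labels has $Y\le M_k^r$, so it does not increase $Z_k$ in expectation.

At a fresh hit $u$, \eqref{near} shows that $|\psi_k(u)|\le6$ throughout $\Omega_k$. The main label has weight at least $2^{-(n-k)}$. Given the other labels, it therefore has at most $12\cdot2^{n-k}+1$ possible values. This number is at most $H=3^{-B}M_k$ if $k<n$, and equals $13=3^{-B'}M_n$ if $k=n$. Hence $Y\le3^{-B}M_k^r$, respectively $Y\le3^{-B'}M_n^r$, and $Z_k$ decreases in expectation by at least $B$, respectively $B'$.

Summing over all operations and using $Z_k\ge0$, we obtain
\[
B\,\E W_k\le\E P_k\quad(k<n),\qquad B'\,\E W_n\le\E P_n .
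\]
With \eqref{count}, this gives $\E W_{n-1}\le T/B^{n-1}$ and $\E W_n\le(T/B^{n-1}+1)/B'$. Now \eqref{succ} finishes the proof.
\end{proof}

We can now prove the main result.

\begin{thm}\label{main}
There are absolute constants $c_0,c_1>0$ with the following property. If $n\ge2$, $\log\kappa\ge c_0n^3\log n$ and $1/\kappa\le\varepsilon\le10^{-3}$, then
\[
N(n,\kappa,\varepsilon)\ge\max\Big\{\Big(\frac{c_1}{n^2}\Big)^n(\log\kappa)^{n-1}\log\frac1\varepsilon,\ \ n^{n-1}\Big\}.
\]
The bound remains true on the subclass where $f(x,y)+f(y,x)\le-2\|x-y\|^2$.
\end{thm}

\begin{proof}
Take
\[
B=\Big\lfloor\frac{\log_3\kappa}{17n^2}\Big\rfloor,\qquad
B'=\min\Big\{B,\ \Big\lfloor\log_3\frac1{26\varepsilon}\Big\rfloor\Big\}.
\]
If $c_0$ is large, then $B$ exceeds a large multiple of $n\log n$. So $B\ge\max\{n,3\}$, and both inequalities of Assumption \ref{par} hold. Since $\varepsilon\le10^{-3}$, also $B'\ge3$. We have $H^{17n^2}\le\kappa$ and $\varepsilon\le1/(2M_n)$. By Propositions \ref{bif} and \ref{zero}, every choice of labels gives a member of the stated subclass of $\F(n,\kappa)$.

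Let a randomized algorithm succeed with probability at least $2/3$ using $T$ queries. If $T>H/4$, then $T>B^n$. Otherwise we apply Lemma \ref{search} for each value of the random seed and average. This gives $2/3\le(T/B^{n-1}+1)/B'$. In both cases,
\[
T\ge B^{n-1}B'/3 .
\]
This is at least $n^{n-1}$. Moreover, for an absolute $c>0$ we have $B\ge c\,n^{-2}\log\kappa$ and, since $\varepsilon\ge1/\kappa$, also $B'\ge c\,n^{-2}\log(1/\varepsilon)$. The other bound follows.
\end{proof}

\begin{rem}
By \eqref{uniformP}, $F$ is a uniform $P$-function in the sense of \cite{FP}. It is also the vector of own-variable derivatives of an $n$-player game whose costs $\int_0^{x_i}F_i(t,x_{-i})\,dt$ are strongly convex in $x_i$. The simulation above determines $F(x)$ exactly. So locating the zero of a Lipschitz uniform $P$-function within $10^{-3}$, given that it lies in $[-1,1]^n$, can require $n^{n-1}$ evaluations. This happens even when the ratio of the Lipschitz constant to the modulus has $O(n^3\log n)$ bits.
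\end{rem}

\section{Comparison with Upper Bounds}\label{sec4}
\noindent We first show that the exponent $n-1$ in Theorem \ref{main} is exact. Fix $f\in\F(n,\kappa)$. A \emph{box} is a product of compact intervals, some of which may be points. For a box $Q$ and $x\in Q$, let $z_Q(x)$ be the unique minimizer of $f(x,\cdot)$ over $Q$, and put $r_Q(x)=\|x-z_Q(x)\|$. The map $z_Q$ is continuous, so it has a fixed point $x_Q$. Fixed points are exactly the points of $Q$ with $f(x_Q,\cdot)\ge0$ on $Q$.

\begin{lem}\label{eb}
For every $x\in Q$,
\[
\|x-x_Q\|\le22\kappa^2\,r_Q(x)\qquad\mbox{and}\qquad r_Q(x)\le13\kappa\,\|x-x_Q\| .
\]
In particular, $x_Q$ is unique.
\end{lem}

\begin{proof}
Let $t=1/(8\kappa)$, so that $t(1-t)/2\ge7/(128\kappa)$ and $\kappa t^2=2/(128\kappa)$. The point $z_Q(y)$ minimizes each summand of $f(y,\cdot)$. Hence (A4$'$) gives, for all $y,w\in Q$,
\begin{equation}\label{descent}
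f\big(y,w+t(z_Q(y)-w)\big)\le f(y,w)-\frac7{128\kappa}\|z_Q(y)-w\|^2 .
\end{equation}

Put $z=z_Q(x)$, $r=r_Q(x)$ and $p=z_Q(z)$. By (A5) and the minimality of $z$,
\begin{equation}\label{low}
f(z,w)\ge-\kappa(r^2+\|w-z\|^2)\qquad\forall w\in Q .
\end{equation}
Compare \eqref{low} at $z+t(p-z)$ with \eqref{descent} for $y=w=z$. This gives $\|p-z\|^2\le26\kappa^2r^2$, and then $f(z,p)\ge-27\kappa^3r^2$ by \eqref{low}. By \eqref{growth} and monotonicity,
\[
f(z,p)+\tfrac18\|x_Q-p\|^2\le f(z,x_Q)\le0 .
\]
So $\|x_Q-p\|\le15\kappa^2r$, and $\|x-x_Q\|\le r+6\kappa r+15\kappa^2r\le22\kappa^2r$.

For the second bound, put $e=\|x-x_Q\|$, $d=\|z-x_Q\|$ and $w=x_Q+t(z-x_Q)$. By (A5), \eqref{descent} and monotonicity,
\begin{align*}
0\le f(x_Q,w)&\le f(x_Q,x)+f(x,w)+\kappa(e^2+\|w-x\|^2)\\
&\le-\frac{7d^2}{128\kappa}+\kappa(3e^2+2t^2d^2)=3\kappa e^2-\frac{3d^2}{128\kappa}.
\end{align*}
Thus $d\le12\kappa e$ and $r\le d+e\le13\kappa e$.
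\end{proof}

Let $\varepsilon_0=1/(1144\sqrt n\,\kappa^3)$.

\begin{algorithm}[H]
\caption{Nested bisection, $\mathrm{Shrink}(Q,\delta)$}
\begin{algorithmic}[1]
\State Let $a$ be the largest side length of $Q$. If $a\le\delta$, return $Q$.
\State Let $j$ be the coordinate of a longest side and $m$ its midpoint. Put $Q'=Q\cap\{y_j=m\}$.
\State Let $x$ be the center of $\mathrm{Shrink}(Q',\varepsilon_0a)$. Query $x$ and compute $z=z_Q(x)$.
\State If $z_j\ge m$, replace $Q$ by $Q\cap\{y_j\ge m-a/4\}$. Otherwise replace $Q$ by $Q\cap\{y_j\le m+a/4\}$. Go to Step 1.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{upper}
Let $f\in\F(n,\kappa)$ and $0<\varepsilon<1$. The center of $\mathrm{Shrink}([-1,1]^n,2\varepsilon)$ is within $\varepsilon$ of $\hat x$ in the maximum norm, and it is found with at most
\[
n\cdot n!\;\lceil\log_{4/3}(1/\varepsilon_0)\rceil^{n-1}\,\lceil\log_{4/3}(1/\varepsilon)\rceil
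\]
queries. In the range of Theorem \ref{main}, this is at most $(c_2n)^n(\log\kappa)^{n-1}\log(1/\varepsilon)$ for an absolute constant $c_2$.
\end{thm}

\begin{proof}
We show, by induction on the dimension of $Q$, that Step 4 never removes $x_Q$. That point is then also the solution on the smaller box. For the initial box it is $\hat x$.

By induction, $\|x-x_{Q'}\|\le\sqrt n\,\varepsilon_0a$ in Step 3. So $r_{Q'}(x)\le13\kappa\sqrt n\,\varepsilon_0a$ by Lemma \ref{eb}. Assume $z_j\ge m$, the other case being symmetric, and let $Q^-=Q\cap\{y_j\le m\}$. By quasiconvexity, $m$ minimizes $g_j(x,\cdot)$ on the $j$th side of $Q^-$. Hence $r_{Q^-}(x)=r_{Q'}(x)$. If $x_Q\notin Q^-$, it is not removed. If $x_Q\in Q^-$, then $x_Q=x_{Q^-}$, and Lemma \ref{eb} gives
\[
\|x-x_Q\|\le22\kappa^2\cdot13\kappa\sqrt n\,\varepsilon_0a=a/4 .
\]
Again $x_Q$ is not removed.

Each pass multiplies a longest side by $3/4$. So the call in Step 3 cuts each side at most $b=\lceil\log_{4/3}(1/\varepsilon_0)\rceil$ times. Let $T_k$ be the largest number of queries in one pass on a $k$-dimensional box. Then $T_1=1$ and $T_k\le1+(k-1)bT_{k-1}$, whence $T_n\le n!\,b^{n-1}$. The outermost call makes at most $n\lceil\log_{4/3}(1/\varepsilon)\rceil$ passes.
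\end{proof}

Under the assumption (A4) of \cite{TRAN}, a classical cutting-plane argument applies instead.

\begin{prop}\label{convex}
If $f\in\F(n,\kappa)$ also satisfies {\rm(A4)} with $\gamma=1$, and $0<\varepsilon<1$, then $O(n\log(n\kappa/\varepsilon))$ queries suffice to find a point within $\varepsilon$ of $\hat x$.
\end{prop}

\begin{proof}
By Lemma \ref{rigid}, each $f(x,\cdot)$ is strongly convex with modulus $1$. Let $\lambda=1/(8\kappa^2)$, and let $z$ minimize $f(x,\cdot)+\|\cdot-x\|^2/(2\lambda)$. Put $e=\|x-z\|$, $d=\|z-\hat x\|$, $t=1/(4\kappa)$ and $w=z+t(\hat x-z)$. Convexity and monotonicity give $f(z,w)\le tf(z,\hat x)\le-td^2/2$. By the optimality of $z$ and (A5),
\[
\frac t\lambda\langle x-z,\hat x-z\rangle\le f(x,w)-f(x,z)\le-\frac{td^2}2+\kappa(e^2+t^2d^2).
\]
That is, $\langle x-z,\hat x-z\rangle\le e^2/2-d^2/(32\kappa^2)$. This implies
\[
d\le33\kappa^2e\qquad\mbox{and}\qquad\langle z-x,\hat x-x\rangle\ge e^2/2 .
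\]
If $e\le r:=\varepsilon/(33\kappa^2)$, we return $z$. Otherwise the half-space $\{y:\langle z-x,y-x\rangle\ge0\}$ contains the ball of radius $r/2$ about $\hat x$.

Start from $[-2,2]^n$, query the center of gravity, and intersect with this half-space. By Gr\"unbaum's theorem \cite{GRU}, a half-space bounded by a hyperplane through the center of gravity of a convex body contains less than $2/3$ of its volume. The ball is never cut, so the process stops after $O(n\log(n/r))$ queries.
\end{proof}

\begin{table}[H]
\centering
\begin{tabular}{lcc}
\hline
Assumption & fixed $n$, $\varepsilon=1/\kappa\to0$ & $\varepsilon=10^{-3}$, $\log\kappa=c_0n^3\log n$\\
\hline
(A4$'$) and (A4) & $O(\log\kappa)$ & $O(n^4\log n)$\\
(A4$'$) only & $\Theta((\log\kappa)^n)$ & $n^{\Theta(n)}$\\
\hline
\end{tabular}
\caption{Worst-case number of queries under (M) and (A5).}
\end{table}

\section{Conclusion}\label{sec5}
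\noindent For continuous separable bifunctions on $\R^n$, $n\ge2$, the convexity assumption of the double-inertial proximal method reduces to strong convexity. Requiring strong quasiconvexity of each summand admits nonconvex problems. But then no method based on the functions $f(x,\cdot)$ has a complexity polynomial in $n$ and $\log\kappa$, even under strong monotonicity. In the range of Theorem \ref{main}, nested bisection has the optimal order in every fixed dimension.

Two questions are not settled here. We do not know whether a superpolynomial bound holds when $\kappa$ is polynomial in $n$. Also, the bifunction \eqref{f} is not of the Nikaido--Isoda form $\sum_i[h_i(y_i,x_{-i})-h_i(x)]$, and the complexity of monotone bifunctions of that form under (A4$'$) remains to be determined.

\end{document}
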